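# When is a ReLU generative model differentiable? Smooth generating functions and a sharp obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ReLU network is not differentiable in its weights, and tests based on the maximum mean discrepancy (MMD) have required a separate theory for the models it generates. However, one model has many generating functions. We determine when the kinks can be removed by simulating exactly the same laws in another way. For any architecture with a free input layer and Gaussian or uniform input, only two cases occur outside an algebraic null set of weights. If the output law has a density on an affine subspace, the model has a $C^\infty$ generating function, even when that density is discontinuous. Otherwise, no generating function on any probability space is differentiable, and none improves on the order $h^{3/2}$ of the network's root mean square second differences with step $h$. Accordingly, finite-difference estimates of the curvature of the MMD criterion can have variance $O(1/n)$ in the first case, while the order $1/(nh)$ is unavoidable in the second.

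## 1 Introduction

A generative model is a family of laws $\mathcal M=\{P_\alpha\}$ described by a simulator. One draws a seed $U$, whose law does not depend on $\alpha$, and returns $F(U;\alpha)\sim P_\alpha$. The map $F$ is called a generating function of $\mathcal M$. Simulation-based procedures usually hold the seeds fixed while $\alpha$ varies. Their asymptotic theory therefore tends to require two or three derivatives of $\alpha\mapsto F(u;\alpha)$ (Briol et al., 2019; Biau et al., 2020), which ReLU networks do not have.

This difficulty shapes the work of Brück, Fermanian and Min (2023), hereafter BFM, on MMD tests with estimated parameters. They prove each of their main results twice. For twice differentiable generating functions they use Taylor expansions. For the others they use empirical $U$-processes, with a ReLU network as the worked example. They also observe that several pairs $(F,U)$ may describe one model. Together, these points raise a question that appears not to have been asked: *is non-differentiability a property of a ReLU model, or only of the way it is simulated?*

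The representation of a family of laws by a regular random map has been studied in ergodic theory and geometry. Quas (1991) treated smooth positive densities by means of the theorem of Moser (1965). Jost, Kell and Rodrigues (2015) used optimal transport. Jost et al. (2019) obtained $C^k$ representations for regular densities that may vanish at the boundary of a fixed manifold, and also gave obstructions. In machine learning, Figurnov, Mohamed and Mnih (2018) differentiate conditional quantile transforms. These existence results do not cover ReLU laws, whose densities, if any, have jumps that move with $\alpha$. In BFM's example the quantile transform is the network itself, so it has the same kinks.

Other work stops at first order or changes the problem. The superposition principle (Lisini, 2007) gives absolutely continuous paths, which a ReLU network already has. Lee, Yu and Yang (2018) keep a non-differentiable model and correct its gradient by surface integrals. Forré (2026, Section 7.2) handles the ReLU by changing the smooth structure, and also discusses replacing a family of laws by a relaxation. In contrast, we keep the laws and the usual derivative, and change only the coupling across values of $\alpha$.

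Call a law *flat* if it has a density with respect to Lebesgue measure on some affine subspace. Point masses count as flat. We prove three results. First, flat ReLU models have $C^\infty$ generating functions on compact sets of generic weights. This includes BFM's example. Second, near a non-flat law, every generating function has kinks, and the network is already as regular as possible in the order of its second differences. The obvious necessary conditions, Lipschitz dependence in Wasserstein distance and smoothness of expectations, do not detect this obstruction. Third, flatness decides whether BFM's differentiability assumptions can be met, and how accurately the curvature of their statistic can be simulated.

Section 2 gives an example and the framework. Section 3 states the main theorems, Section 4 applies them to the MMD, and Section 5 concludes. All proofs are in the appendix.

## 2 Generating functions of ReLU models

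### 2.1 An illustrative example

Let $U$ be uniform on $[0,1]$ and $F(u;b)=u+\max(u-b,0)$, with $0<b<1$. The law $P_b$ has density $1$ on $(0,b)$ and $1/2$ on $(b,2-b)$. Its mean is $1/2+(1-b)^2/2$, with second derivative $1$, whereas $\partial_b^2F(U;b)=0$ almost surely. Differentiating the simulator twice thus gives a biased answer.

Let $\eta_b$ be the affine function with
$$\eta_b(b/2)=1-\frac{3}{8b},\qquad \eta_b(1)=\frac12-\frac1{8(1-b)} .$$
The density of $P_b$ equals
$$\eta_b\mathbf 1_{(0,2-b)}+(1-\eta_b)\mathbf 1_{(0,b)}+(\tfrac12-\eta_b)\mathbf 1_{(b,2-b)} .$$
The three terms have masses $3/8$, $3/8$ and $1/4$ for every $b$. Since $\eta_{1/2}\equiv1/4$, each is a positive affine function on its interval when $b$ is near $1/2$. Its normalized quantile function is then smooth in $b$. Choosing a term with these fixed probabilities and applying its quantile function simulates $P_b$ exactly and smoothly. The last two components move with the jump, while the first carries mass across it.

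Now consider $F(u;b)=\max(u-b,0)$. Its law has an atom of mass $b$ at zero, so some paths must arrive at zero and remain there as $b$ increases. A differentiable path has to slow down before stopping. Such paths would accumulate near zero, which the bounded density forbids. Theorems 3.1 and 3.2 extend these two mechanisms to general networks.

### 2.2 Framework

The input $U\in\mathbb R^q$ has density $\varphi\mathbf 1_D$. Either $D=[0,1]^q$ and $\varphi\equiv1$, or $D=\mathbb R^q$ and $\varphi$ is the standard Gaussian density. A *ReLU network* is a map of the form
$$z_i=\max\{\ell_i(u,z_1,\dots,z_{i-1};\alpha),0\}\quad(1\le i\le m),\qquad F(u;\alpha)=\ell_0(u,z_1,\dots,z_m;\alpha)\in\mathbb R^d .$$
Each $\ell_i$ is affine in $(u,z)$, with coefficients that are polynomials in $\alpha\in\mathbb R^p$. This covers any depth, leaky ReLUs, skip connections, weight sharing and max pooling. Let $P_\alpha$ be the law of $F(U;\alpha)$.

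**Definition 1.** A *generating function* on $O\subset\mathbb R^p$ is a jointly measurable map $G$, together with a random element $V$ of any measurable space, such that $G(V;\alpha)\sim P_\alpha$ for all $\alpha\in O$. For open $O$, it is *smooth* if $G(v;\cdot)$ is $C^\infty$ for every $v$, and the supremum over any compact subset of $O$ of the norm of any derivative of $G(V;\cdot)$ has finite moments of all orders.

For a pattern $s\in\{0,1\}^m$, replace the $i$-th maximum by multiplication with $s_i$. The preactivations become affine functions $\ell_{i,s}(u;\alpha)$. The output becomes an affine map $F_s(u;\alpha)$ with Jacobian $J_s(\alpha)$. Let $\mathcal L$ be the list of affine functions of $u$ consisting of all $\ell_{i,s}$, all $u_i$ and $1-u_i$, and the constant $1$.

**Definition 2.** A parameter is *generic* if each of the following ranks attains there its maximum over $\mathbb R^p$: the rank of each sublist of $\mathcal L$, of each matrix $[J_s\ J_{s'}]$, and of each matrix $[J_s^\top\ \nabla\ell]$ with $\ell\in\mathcal L$. A *chamber* is a connected component of the set of generic parameters.

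The non-generic parameters form a proper algebraic subset of $\mathbb R^p$, hence a closed null set. The next condition is needed only for the negative results.

**Assumption 1.** For every $\alpha$ there is an affine map $(a,b)\mapsto\alpha[a,b]$ from $\mathbb R^q\times\mathbb R^q$ to $\mathbb R^p$ with $\alpha[\mathbf 1,0]=\alpha$ and $F(u;\alpha[a,b])=F(\mathrm{diag}(a)u+b;\alpha)$.

It holds whenever the weights and biases of the units that read the input are free parameters.

## 3 Existence and non-existence of smooth generating functions

### 3.1 Flat models

**Theorem 3.1.** *Let $\Theta_1$ be a compact set of generic parameters such that $P_\alpha$ is flat for all $\alpha\in\Theta_1$. Then the model has a smooth generating function $G$ on a neighborhood of $\Theta_1$. For uniform input, each derivative of $G(v;\cdot)$ is bounded on $\Theta_1$ uniformly in $v$.*

The proof is in Appendix A.3. It divides the input space into $M$ moving cells, on each of which the network is an affine map $F_j$. Every cell keeps a constant probability $c$, represented by a smooth random point $R_j(\alpha)$ of that cell. The remaining probability is placed on a smooth random curve $Z(\cdot;\alpha)$ that visits the images of all the cells. Changes in the cell probabilities are absorbed by a smooth random position $\tau(\alpha)$ along this curve.

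> **Algorithm 1: smooth exact simulation of $P_\alpha$**
>
> *Requirements:* the objects $c$, $R_j$, $Z$ and $\tau$ of Appendix A.3.
>
> 1. Draw $I\in\{0,\dots,M\}$ with $\mathbb P(I=j)=c$ for $j\ge1$.
> 2. Independently, draw the seeds of $R_1,\dots,R_M$, $Z$ and $\tau$.
> 3. For any $\alpha$, return $F_I(R_I(\alpha);\alpha)$ if $I\ge1$, and $Z(\tau(\alpha);\alpha)$ if $I=0$.

**Remark 1.** Genericity cannot simply be dropped. The first model of Section 2.1 is flat for all $b$, but its mean is not twice differentiable at $b=1$.

### 3.2 Non-flat models

Write $\Delta_h^2y_t=y_{t+h}-2y_t+y_{t-h}$. The next result needs no genericity.

**Theorem 3.2.** *Let Assumption 1 hold and let $P_{\alpha_0}$ be non-flat. Every ball around $\alpha_0$ contains a segment $\alpha_t=(1-t)\alpha_0+t\alpha_1$, $t\in[0,1]$, for which there are constants $\omega,C>0$ with the following properties.*

1. *For every generating function $G$ on the segment, with probability at least $\omega$ the path $t\mapsto G(V;\alpha_t)$ fails to be differentiable somewhere.*
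2. *For every such $G$ and every $r>0$,*
$$\liminf_{h\downarrow0}\ h^{-r-1}\int_h^{1-h}\mathbb E\,|\Delta_h^2G(V;\alpha_t)|^r\,dt\ \ge\ \frac\omega2\Big(\frac{\omega}{2C}\Big)^r .$$
3. *For the network $F$ itself, this integral is $O(h^{r+1})$.*

The proof is in Appendix A.4. The two theorems leave no intermediate degree of regularity.

**Corollary 3.3.** *Under Assumption 1, the following are equivalent for generic $\alpha_0$.*

- (a) *$P_{\alpha_0}$ is flat.*
- (b) *There is a smooth generating function near $\alpha_0$.*
- (c) *There is a generating function near $\alpha_0$ whose paths are almost surely differentiable.*
- (d) *There is a generating function with $\mathbb E|G(V;\alpha+\beta)-2G(V;\alpha)+G(V;\alpha-\beta)|^2=o(|\beta|^3)$ as $\beta\to0$, uniformly for $\alpha$ near $\alpha_0$.*

Indeed, Theorem 3.1 gives (a)⇒(b), and (b) implies (c) and (d) by Taylor's formula. Theorem 3.2 rules out (c) and (d) when (a) fails.

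**Remark 2.** If $G_t=G(V;\alpha_t)$ has absolutely continuous paths, the Cauchy–Schwarz inequality gives
$$\int_0^{1-h}\mathbb E|\dot G_{t+h}-\dot G_t|^2dt\ \ge\ h^{-2}\int_h^{1-h}\mathbb E|\Delta_h^2G_t|^2dt .$$
In Theorem 3.2 the right side is at least of order $h$. Thus no simulator of a non-flat model has a mean square Lipschitz derivative, the condition behind variance-reduced stochastic optimization (Arjevani et al., 2023). Likewise, the acceleration energy that defines Wasserstein splines (Chen, Conforti and Georgiou, 2018) is infinite for every process with marginals $(P_{\alpha_t})$.

### 3.3 Which networks are flat?

BFM's example (their Appendix C) is $c+\sum_ka_k\max(u-b_k,0)$, with uniform input, $a_k>0$ and $0=b_1<\dots<b_m<1$. Its law has a density. All these parameters are generic, because the knots are distinct and every nonempty sum of the $a_k$ is positive. Hence Theorem 3.1 applies on every compact subset of their identifiability region.

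For standard architectures, flatness can often be read from the widths.

**Proposition 3.4.** *Consider a fully connected leaky ReLU network with a fixed slope in $(0,1)$, free weights and biases, input width $d_0=q$, hidden widths $d_1,\dots,d_K$, $K\ge1$, and an affine output layer of width $d$.*

1. *If $\min(d_K,d)\le\min_{l<K}d_l$, then $P_\alpha$ is flat at every generic parameter.*
2. *If $q<\min(d_1,\dots,d_K,d)$ and the input is Gaussian, then $P_\alpha$ is non-flat at every generic parameter.*

So networks of constant width can be simulated smoothly. Generators that expand a low-dimensional Gaussian seed cannot be simulated even differentiably.

## 4 Consequences for MMD-based inference

Let $k(x,y)=\exp\{-|x-y|^2/(2\sigma^2)\}$. Take an i.i.d. sample $X_1,\dots,X_n$ from $P$, independent i.i.d. seeds $V_i$, and $Y_i=G(V_i;\alpha)$. The unbiased estimator of $\mathrm{MMD}^2(P_\alpha,P)$ (Gretton et al., 2012) underlying BFM's tests is
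$$\widehat D_n(\alpha)=\frac1{n(n-1)}\sum_{i\ne j}\{k(X_i,X_j)-2k(X_i,Y_j)+k(Y_i,Y_j)\}.$$
BFM's Assumption 3 asks that $k(x,G(v;\alpha))$ and $k(G(v;\alpha),G(v';\alpha))$ be twice differentiable in $\alpha$ for all $x,v,v'$. Their Assumption 4 concerns three $U$-statistic kernels that are polynomials in values of $k$. It asks for locally dominated Hessians, and that gradient and expectation commute.

**Theorem 4.1.**

1. *In the setting of Theorem 3.1, $G$ satisfies BFM's Assumptions 3 and 4. The Hessian $\nabla^2\widehat D_n(\alpha)$ is unbiased for $\nabla^2\mathrm{MMD}^2(P_\alpha,P)$. Its entries, and the quotients $h^{-2}\Delta_h^2\widehat D_n(\alpha_t)$ along segments in $\Theta_1$, have variance $O(1/n)$ uniformly in $P$, $h$ and the parameter.*
2. *In the setting of Theorem 3.2, no generating function satisfies BFM's Assumption 3 near $\alpha_0$. Moreover, there are two Gaussian laws $P^+,P^-$ and $c_0>0$ such that every generating function satisfies*
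$$\liminf_{h\downarrow0}\ \inf_{n\ge2}\ nh\max_{P\in\{P^+,P^-\}}\int_h^{1-h}\mathrm{Var}_P\{h^{-2}\Delta_h^2\widehat D_n(\alpha_t)\}\,dt\ \ge\ c_0 .$$
*For the network $F$ and any $P$, the integral is $O(1/(nh))$.*

The proof is in Appendix A.5. After a change of simulator, BFM's own example meets the smoothness hypotheses of their differentiable theory. For the networks of Proposition 3.4(2), no change of simulator achieves this.

## 5 Conclusion and Outlook

At generic weights, the kinks of a ReLU model with a free input layer can be removed exactly when its law is flat. In that case all derivatives become available at once. In the other case the network is already optimal in order.

Theorem 3.1 is an existence result. Its construction enumerates cells, whose number can be exponential in the size of the network, and its constants depend on $\Theta_1$. Whether smooth exact simulation is possible in polynomial time remains open. It would also be useful to find the criterion without Assumption 1. Flatness is then no longer necessary, since a network in which only the output layer varies is already smooth in $\alpha$.

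## Appendix A. Proofs

We often suppress $\alpha$, and write $F_\#$ for push-forward by $F(\cdot;\alpha)$.

### A.1 Geometry of the affine pieces

The *pieces* of the network are the maps $F_s$ that agree with $F$ on a nonempty open subset of $D$. These open sets cover $D$ up to a null set.

**Lemma 1.** *For fixed $\alpha$, the following are equivalent: (i) $P_\alpha$ is flat; (ii) $P_\alpha(H)\in\{0,1\}$ for every affine hyperplane $H$; (iii) all pieces have the same image $F_s(\mathbb R^q)$.*

*Proof.* A hyperplane either contains a given affine subspace or meets it in a relatively null set, so (i) implies (ii). If (iii) fails, some hyperplane contains the image of one piece but not that of another, and its probability lies in $(0,1)$. Finally, a surjective affine map preserves absolute continuity, so (iii) implies (i). ∎

**Lemma 2.** *On each chamber there are polyhedra $S_1(\alpha),\dots,S_M(\alpha)$, called cells, with disjoint interiors and union $D$, such that:*

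- (i) *Each cell has the form $\mathrm{conv}(x_0,\dots,x_a)+\mathrm{cone}(e_1,\dots,e_b)$. The $x_l$ and $e_l$ are smooth in $\alpha$, and $x_1-x_0,\dots,x_a-x_0,e_1,\dots,e_b$ form a basis of $\mathbb R^q$. For uniform input, $b=0$.*
- (ii) *On $S_j$ the network equals $F_j:=F_{s(j)}$, where $s(j)$ does not depend on $\alpha$.*
- (iii) *The graph joining cells with a common facet is connected and does not depend on $\alpha$. For each edge $\{i,j\}$, either $s(i)=s(j)$, or the facet lies in $\{\ell=0\}$ for a fixed $\ell\in\mathcal L$ with $\nabla\ell\neq0$.*

*Proof.* Regard the members of $\mathcal L$ as linear forms on $\mathbb R^{q+1}$, evaluated at $(u,1)$. They span the dual space, so their signs divide $\mathbb R^{q+1}$ into pointed polyhedral cones, called faces. On a chamber, every determinant of $q+1$ forms has a constant sign in $\{-,0,+\}$. These signs determine which sign vectors occur, and hence the face lattice (Björner et al., 1999). Indeed, the rays are spanned by the positive and negative cofactor vectors of $q$ independent forms, and every face is generated by its rays. This description also shows that the unit vector of each ray is smooth in $\alpha$.

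To each nonzero face attach the sum of the unit vectors of its rays. The cones spanned by these vectors along maximal chains of faces form the barycentric subdivision. Keep those contained in the closed cone over $D\times\{1\}$, and intersect them with $\mathbb R^q\times\{1\}$. Since $1\in\mathcal L$, the last coordinate of each spanning vector is either always positive or always zero. This gives (i).

The sign vector of a full-dimensional face determines the activation pattern, neuron by neuron, which gives (ii). Adjacency is determined by the face lattice, and the graph is connected because $D$ is convex. Adjacent cells either come from the same full-dimensional face or are separated by a fixed member of $\mathcal L$. This gives (iii). ∎

Write $J_j$ for the Jacobian of $F_j$.

**Lemma 3.** *If $P_\alpha$ is flat at one point of a chamber, it is flat throughout. In that case, for adjacent cells $S_i,S_j$ there is an invertible affine map $L$ of $\mathbb R^q$, smooth in $\alpha$, that fixes their common facet pointwise and satisfies $F_j=F_i\circ L$.*

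*Proof.* Adjacent pieces agree on their facet. By Lemma 1, flatness therefore means that $J_i$, $J_j$ and $[J_i\ J_j]$ have equal ranks along every edge. These ranks are constant on the chamber.

If $s(i)=s(j)$, take the identity. Otherwise $F_j-F_i=z\,\ell$, where $z=(J_j-J_i)\nabla\ell/|\nabla\ell|^2$ is smooth in $\alpha$. By flatness, $z$ lies in the range of $J_i$. For any solution of $J_i\zeta=z$, the map $L(u)=u+\ell(u)\zeta$ fixes the facet and satisfies $F_i\circ L=F_j$. Its determinant is $1+\nabla\ell^\top\zeta$. By genericity, one of the following two cases holds on the whole chamber.

If $\nabla\ell$ is not in the row space of $J_i$, the system $J_i\zeta=z$, $\nabla\ell^\top\zeta=0$ is solvable. Take its solution of minimal norm, so that $\det L=1$.

If $\nabla\ell$ is in the row space, then $\ker J_i\subset\nabla\ell^\perp$. Take the solution of $J_i\zeta=z$ of minimal norm. If $\det L$ were zero, the linear part of $L$ would map into $\nabla\ell^\perp$. This would give $\operatorname{rank}J_j\le\dim J_i(\nabla\ell^\perp)=\operatorname{rank}J_i-1$, a contradiction.

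In both cases $\zeta$ is smooth, since the pseudoinverse is smooth on matrices of constant rank. ∎

*Proof of Proposition 3.4.* By Lemma 3 it suffices to prove each claim for almost every parameter. Each piece has Jacobian $W_{K+1}\Lambda_KW_K\cdots\Lambda_1W_1$, where the $W_l$ are the weight matrices and the $\Lambda_l$ range over finitely many invertible diagonal matrices. For almost all weights, all these products have rank $\min(d_0,\dots,d_K,d)$. Under the condition of part 1, their range is that of $W_{K+1}$. Every piece then has the same image as the output layer, and Lemma 1 applies.

For part 2, let $u_0$ be the point closest to the origin at which the first preactivation vanishes. Every other neuron has its own bias, so for almost every parameter no other preactivation vanishes at $u_0$. Two pieces meet there. Their Jacobians are $B\Lambda W_1$ and $B\Lambda'W_1$, where $B$ is the product of the later factors and $\Lambda,\Lambda'$ differ only in the first entry. With $\mathbf e$ the first basis vector, their ranges together span the range of $B[\Lambda W_1\ \ \mathbf e]$. All widths after the input exceed $q$, so this matrix has rank $q+1$ for some weights, and hence for almost all. Each of the two ranges has dimension at most $q$, so they differ. ∎

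### A.2 Smooth simulation within one cell

We use the conditional quantile transform of Rosenblatt (1952), with control of its derivatives at corners and at infinity.

**Lemma 4.** *Let $O$ be an open subset of a chamber. Let $g(u;\alpha)$ be smooth on $\mathbb R^q\times O$, zero for $u$ outside a fixed bounded set, and such that $\varphi-g>0$ on $S_j(\alpha)$. Then there are diffeomorphisms $T(\cdot;\alpha)$ from $(0,1)^q$ onto the interior of $S_j(\alpha)$, jointly smooth, such that for uniform $W$ the density of $T(W;\alpha)$ is proportional to $(\varphi-g)\mathbf 1_{S_j}$. The family $T(W;\alpha)$ satisfies the moment condition of Definition 1. If the cell is bounded, its $\alpha$-derivatives are locally bounded uniformly in $W$.*

*Proof.* First consider a probability density $\pi(y;\theta)=y^\nu\psi(y;\theta)$ on $[0,1]$ or $[0,\infty)$. Here $\nu\ge0$ is an integer, $\theta$ ranges over a compact set, and $\psi$ is positive and smooth up to the boundary. The quantile $Q(w;\theta)$ is smooth for $w\in(0,1)$ by the implicit function theorem, and
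$$\partial_{\theta_i}Q=A_i(Q;\theta),\qquad A_i(y;\theta)=-\frac{y}{\psi(y;\theta)}\int_0^1x^\nu\,\partial_{\theta_i}\psi(xy;\theta)\,dx. \tag{1}$$
The function $A_i$ is smooth up to the boundary. On $[0,1]$, iterating (1) shows that all $\theta$-derivatives of $Q$ are bounded.

On $[0,\infty)$, suppose also that $\psi=e^{-\Gamma}$ for $y\ge y_0\ge1$, where $\Gamma$ is quadratic in $y$, with smooth coefficients and positive leading coefficient. Since $\int\partial_{\theta_i}\pi=0$, for $y\ge y_0$ we have
$$A_i(y;\theta)=-\int_0^\infty(1+x/y)^\nu\,\partial_{\theta_i}\Gamma(y+x;\theta)\,e^{\Gamma(y;\theta)-\Gamma(y+x;\theta)}\,dx .$$
The exponent is at most $C_1x-C_2x^2$ with $C_2>0$, uniformly in $y$ and $\theta$. So $A_i$ and all its derivatives grow at most polynomially in $y$, and each $\theta$-derivative of $Q$ is bounded by a polynomial in $Q$. The event $\sup_\theta Q(w;\theta)>y$ forces $1-w<\sup_\theta\int_y^\infty\pi$. Hence this supremum has a Gaussian tail bound when $w$ is uniform.

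Now write the points of the cell as
$$x_0+\sum_{l\le a}t_l(x_l-x_{l-1})+\sum_{l\le b}t'_l(e_l-e_{l-1}),$$
where $e_0=0$, $1\ge t_1\ge\dots\ge t_a\ge0$ and $t_1'\ge\dots\ge t_b'\ge0$. As coordinates $y_1,\dots,y_q$ take $t_1$, the ratios $t_l/t_{l-1}$ and $t'_l/t'_{l-1}$, and lastly $t_1'$, omitting those that are absent. They range over $[0,1]^q$ if $b=0$, and over $[0,1]^{q-1}\times[0,\infty)$ otherwise. In the second case the point is $x+y_qe$, where $x$ and $e\ne0$ are smooth in the other coordinates and $\alpha$.

The Jacobian is a monomial in $y$ times a smooth nonzero function of $\alpha$. The density in these coordinates is therefore a monomial times a smooth positive function, with Gaussian decay in the unbounded coordinate. Consequently the conditional density of $y_l$ given $y_1,\dots,y_{l-1}$ has the form treated above, with $\theta=(y_1,\dots,y_{l-1},\alpha)$. Successive conditional quantiles define $T$, and the chain rule gives the bounds. ∎

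### A.3 Proof of Theorem 3.1

The proof combines the composition method for random variate generation (Devroye, 1986) with the idea, found in Moser (1965), of passing mass through a connected chain of patches. Here the mixing weights must be constant and the chain must cross discontinuities.

The set $\Theta_1$ meets finitely many chambers, which can be treated separately. So let $O\supset\Theta_1$ be open, with compact closure $\bar O$ in one chamber. The cell probabilities $w_j(\alpha)=\int_{S_j}\varphi$ are positive and smooth, by the coordinates of Lemma 4. Put
$$c=\tfrac12\min_j\min_{\bar O}w_j .$$

Call $B(\alpha)\in\mathbb R^q$ a *bump* if it is a smooth function of $\alpha$ and of a seed with compact range, and has a density that is jointly smooth in $(u,\alpha)$. If $B,B'$ are independent bumps, then $(1-r)B+rB'$ has a density that is jointly smooth in $(u,r,\alpha)$ for $r\in[0,1]$. Indeed, if $\beta$ is the density of $B$, that density is
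$$(1-r)^{-q}\,\mathbb E\,\beta\Big(\frac{u-rB'}{1-r}\Big)$$
for $r<1$, and the symmetric formula covers $r>0$.

Say that random vectors $\Xi(\alpha),\Xi'(\alpha)$ in $\mathbb R^d$ are *linked* if
$$\mathrm{Law}\{(1-r)\Xi+r\Xi'\}=F_\#\Big(\sum_jg_j(u;r,\alpha)\mathbf 1_{S_j}(u)\,du\Big),\qquad r\in[0,1],\ \alpha\in\bar O, \tag{2}$$
for smooth $g_j\ge0$ that vanish for $u$ outside a bounded set. By convexity, if $B,B'$ are bumps with values in $S_j$ that are independent or identical, then $F_j(B)$ and $F_j(B')$ are linked. All seeds introduced below are independent.

*Step 1: a bump that almost fills each cell.* Choose a probability density $\rho\in C_c^\infty((0,1)^q)$ with $\rho\le1+c$. Let $B_j$ be the image of a seed with density $\rho$ under the map $T$ of Lemma 4 for $S_j$ and $g=0$. It is a bump with values in $S_j$, and its density satisfies
$$\beta_j=(\rho\circ T^{-1})\,\varphi/w_j\le(1+c)\,\varphi/w_j. \tag{3}$$

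*Step 2: crossing a facet.* Let $S_i,S_j$ be adjacent, take $L$ from Lemma 3, and let $\varsigma$ be the constant sign of $\det L$. Let $o(\alpha)$ be the mean of the vertices of the common facet plus the sum of its ray generators. It is smooth in $\alpha$ and lies in the relative interior of the facet. Let $\mathbf n(\alpha)$ be the unit normal pointing into $S_j$.

Choose $\varepsilon>0$ so small that, for all $\alpha\in\bar O$, the ball of radius $2\varepsilon$ around $o$ meets $S_i$ in the half-ball on the side $-\mathbf n$, and meets $L(S_j)$ in the half-ball on the side $\varsigma\mathbf n$. Let $\xi,\xi'$ have a smooth density supported in the ball of radius $1/2$ around zero, and set
$$A=o+\varepsilon(\xi-\mathbf n),\qquad A'=o+\varepsilon(\xi'+\varsigma\mathbf n).$$
Then $A$ is a bump in $S_i$ and $L^{-1}A'$ is a bump in $S_j$. We claim that consecutive terms of
$$F_i(B_i),\qquad F_i(A),\qquad F_i(A')=F_j(L^{-1}A'),\qquad F_j(B_j)$$
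are linked. Convexity handles the first and last pairs. It also handles the middle pair if $\varsigma=-1$, because $A'$ then lies in $S_i$.

If $\varsigma=1$, let $\beta$ be the density of $(1-r)A+rA'$. Up to a null set, its support is partitioned by $S_i$ and $L(S_j)$. Since $F_j=F_i\circ L$, a change of variables gives (2) with $g_i=\beta$, $g_j=|\det L|\,\beta\circ L$, and all other terms zero.

*Step 3: a curve through all cells.* Follow a walk that visits every vertex of the graph in Lemma 2. Step 2 yields a sequence $\Xi_0,\dots,\Xi_N$ whose consecutive terms are linked. By repeating terms, we may assume that for each $j$ there is an index $l_j$ with $\Xi_{l_j}=\Xi_{l_j+1}=F_j(B_j)$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. Define
$$Z(t;\alpha)=\{1-\chi(t-l)\}\,\Xi_l(\alpha)+\chi(t-l)\,\Xi_{l+1}(\alpha),\qquad t\in[l,l+1].$$
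This is smooth in $(t,\alpha)$, with derivatives bounded uniformly in the seeds. Integrating (2) gives
$$\int_0^N\mathrm{Law}\{Z(t;\alpha)\}\,dt=F_\#\Big(\sum_j\bar g_j\mathbf 1_{S_j}\,du\Big) \tag{4}$$
for smooth, bounded $\bar g_j\ge0$ with bounded supports. The masses $\bar m_j=\int_{S_j}\bar g_j$ are smooth in $\alpha$ and sum to $N$.

*Step 4: making the weights constant.* Choose $\delta>0$ so small that $\delta\bar m_j<c$ and $\delta\bar g_j<c^2\varphi$ for all $j$ and all $\alpha\in\bar O$. Put
$$\gamma_j=w_j-c-\delta\bar m_j>0,\qquad \varphi_j=\varphi-\gamma_j\beta_j-\delta\bar g_j .$$
By (3) and $w_j\le1$,
$$\gamma_j\beta_j\le(1-c/w_j)(1+c)\varphi\le(1-c^2)\varphi .$$
Hence $\varphi_j>0$ on $S_j$, and $\int_{S_j}\varphi_j=c$ for every $\alpha$. Lemma 4 provides a smooth $R_j(\alpha)$ with density $\varphi_j\mathbf 1_{S_j}/c$.

The function
$$\pi(t;\alpha)=\delta+\sum_j\gamma_j(\alpha)\,\chi'(t-l_j),\qquad t\in[0,N],$$
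is smooth and positive. Its integral is $\delta N+\sum_j\gamma_j=1-Mc\ge1/2$. Let $\tau(\alpha)$ be the quantile of $\pi/(1-Mc)$ at an independent uniform seed. By (1), it is smooth with bounded derivatives. Using (4), and $Z=F_j(B_j)$ on $[l_j,l_j+1]$, we get
$$(1-Mc)\,\mathrm{Law}\{Z(\tau(\alpha);\alpha)\}=F_\#\Big(\sum_j(\delta\bar g_j+\gamma_j\beta_j)\mathbf 1_{S_j}\,du\Big).$$
Adding $c\sum_j\mathrm{Law}\{F_j(R_j)\}=F_\#(\sum_j\varphi_j\mathbf 1_{S_j}du)$ gives $F_\#(\varphi\mathbf 1_Ddu)=P_\alpha$. Thus Algorithm 1 is exact. Its branch is chosen independently of $\alpha$, and every branch is smooth with the stated bounds. ∎

### A.4 Proof of Theorem 3.2

The main lemma involves only one-dimensional marginals and is not specific to networks.

**Lemma 5.** *Let $(Y_t)_{t\in[0,1]}$ be a jointly measurable real process. Suppose that $\mathsf m(t)=\mathbb P(Y_t=0)$ is continuous, that $\omega=|\mathsf m(1)-\mathsf m(0)|>0$, and that*
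$$\mathbb P(0<|Y_t|<\varepsilon)\le C\varepsilon\qquad\text{for all }t\text{ and all }\varepsilon>0. \tag{5}$$
*Then $Y$ fails to be differentiable somewhere with probability at least $\omega$. Moreover, for $r>0$,*
$$\liminf_{h\downarrow0}h^{-r-1}\int_h^{1-h}\mathbb E|\Delta_h^2Y_t|^rdt\ge\frac\omega2\Big(\frac\omega{2C}\Big)^r.$$

*Proof.* Let $\mathcal E$ be the event that the zero set of $Y$ has Lebesgue measure strictly between $0$ and $1$. Outside $\mathcal E$, the indicator $\mathbf 1\{Y_t=0\}$ is almost everywhere constant in $t$. By Fubini's theorem, $|\mathsf m(s)-\mathsf m(t)|\le\mathbb P(\mathcal E)$ for almost all $(s,t)$. Continuity gives $\mathbb P(\mathcal E)\ge\omega$. Put
$$\mathcal O(\varepsilon)=\int_0^1\mathbf 1\{0<|Y_t|<\varepsilon\}\,dt,$$
so that $\mathbb E\,\mathcal O(\varepsilon)\le C\varepsilon$.

Consider a differentiable path in $\mathcal E$. The accumulation points of its zeros form a nonempty closed proper subset of $[0,1]$, on which $Y=Y'=0$. Choose a point $t_*$ of this set that is an endpoint of a complementary interval. That interval contains only countably many zeros, and $Y_t=o(|t-t_*|)$. Therefore $\mathcal O(\varepsilon)/\varepsilon\to\infty$ as $\varepsilon\downarrow0$. By Fatou's lemma this divergence has probability zero, which proves the first claim.

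For the second claim, fix any path in $\mathcal E$. Let $t_0,t_1\in(0,1)$ be Lebesgue density points of the zero set and of its complement, respectively. For $s\in[0,h)$ consider the grid $s+h\mathbb Z$. Except for a set of $s$ of measure $o(h)$, both grid points in $[t_0,t_0+2h)$ are zeros, and the grid point in $[t_1,t_1+h)$ is not.

For such $s$, walk along the grid from these two zeros towards $t_1$, and stop at the first point $t'$ with $Y_{t'}\neq0$. The two preceding values vanish, so $Y_{t'}=\Delta_h^2Y_t$ for a grid point $t\in[h,1-h]$. Hence either $|\Delta_h^2Y_t|\ge\varepsilon$ or $0<|Y_{t'}|<\varepsilon$. Summing over the grid and integrating in $s$ gives
$$\varepsilon^{-r}\int_h^{1-h}|\Delta_h^2Y_t|^rdt+\mathcal O(\varepsilon)\ \ge\ h-o(h),$$
where the remainder does not depend on $\varepsilon$. Take $\varepsilon=\omega h/(2C)$ and divide by $h$. By Fatou's lemma, the expectation of the left side has lower limit at least $\omega$. Its second term contributes at most $\omega/2$, and the claim follows. ∎

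*Choice of the segment.* Write $F^0=F(\cdot;\alpha_0)$. By Lemma 1 there is a hyperplane $H=\{\lambda=0\}$ with $p_0=P_{\alpha_0}(H)\in(0,1)$. Write $\lambda(x)=\langle x-x_H,e_H\rangle$ with $|e_H|=1$, and let $E=\{u\in\mathbb R^q:F^0(u)\in H\}$.

For Gaussian input, $b\mapsto\mathbb P(U+b\in E)$ is real analytic. If it were constant near $0$, it would be constant everywhere. Completeness of the Gaussian location family would then give $\mathbf 1_E=p_0$ almost everywhere, which is impossible.

For uniform input, suppose that $\mathbb P(\mathrm{diag}(a)U\in E)=p_0$ for all $a$ near $\mathbf 1$. Then $\mathbf 1_E-p_0$ integrates to zero over all the boxes $\prod_i[0,a_i]$ with such $a$. By inclusion–exclusion, it integrates to zero over all small boxes near $\mathbf 1$. So it vanishes almost everywhere there, which is again impossible.

We can therefore choose $\alpha_1=\alpha_0[a,b]$ arbitrarily close to $\alpha_0$ with $\omega:=|P_{\alpha_1}(H)-p_0|>0$. Here $a=\mathbf 1$ for Gaussian input, and $b=0$ for uniform input. Then
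$$F(U;\alpha_t)=F^0(U_t),\qquad U_t=U+t\{\mathrm{diag}(a-\mathbf 1)U+b\}.$$
The law of $U_t$ is continuous in total variation, so $t\mapsto P_{\alpha_t}(H)$ is continuous. The density of $U_t$ is at most $C_1e^{-|u|^2/4}$, uniformly in $t$.

*Mass near the hyperplane.* We show that, for all sufficiently small $\kappa\ge0$,
$$P_{\alpha_t}\big\{x:0<|\lambda(x)|e^{-\kappa|x-x_H|^2}<\varepsilon\big\}\le C_\kappa\,\varepsilon\qquad\text{for all }t,\varepsilon. \tag{6}$$
At each point, $\lambda\circ F^0$ equals one of finitely many affine functions. Hence
$$\mathrm{vol}\{|u|<l:\ 0<|\lambda(F^0(u))|<\varepsilon'\}\le C_2l^q\varepsilon'\qquad(l\ge1,\ \varepsilon'>0).$$
This includes the constant pieces, since a nonzero constant contributes only when $\varepsilon'$ exceeds its absolute value. Also $|F^0(u)-x_H|\le C_3(1+|u|)$. Summing over the shells $l-1\le|u|<l$ bounds the left side of (6) by
$$C_1C_2\,\varepsilon\sum_{l\ge1}l^q\exp\{\kappa C_3^2(l+1)^2-(l-1)^2/4\},$$
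which is finite for $\kappa C_3^2<1/4$.

*Conclusion.* For any generating function, $Y_t=\lambda(G(V;\alpha_t))$ satisfies the hypotheses of Lemma 5, by (6) with $\kappa=0$. The constants depend only on the marginals. Since $\lambda$ is affine with unit gradient, parts 1 and 2 follow.

Finally, $t\mapsto F^0(U_t)$ is continuous and piecewise affine, with at most $m2^m$ kinks and a deterministic Lipschitz constant. Its second difference is $O(h)$ within distance $h$ of a kink, and zero elsewhere. This proves part 3. ∎

### A.5 Proof of Theorem 4.1

*Part 1.* The kernel and its derivatives are bounded. The first two $\alpha$-derivatives of any polynomial in values of $k$ are thus bounded by polynomials in the norms of the derivatives of $G$, uniformly in the data. Definition 1 and dominated convergence give BFM's Assumptions 3 and 4, as well as unbiasedness of the Hessian.

A $U$-statistic of degree two has variance at most $2/n$ times the second moment of its kernel. This gives the bound for the Hessian. A second difference quotient is an average of second directional derivatives, so it obeys the same bound.

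*Part 2.* The $i$-th coordinate of $y$ equals $\frac12+\sigma^2\log\{k(\mathbf e_i,y)/k(0,y)\}$, where $\mathbf e_i$ is the $i$-th basis vector. BFM's Assumption 3 would therefore make $G(v;\cdot)$ differentiable for every $v$, contrary to Theorem 3.2.

Take $P^\pm=\mathcal N(x_H\pm e_H,s^2I)$, with $s$ so large that (6) holds for $\kappa=1/\{2(\sigma^2+s^2)\}$. The difference of their kernel mean embeddings is
$$f(x)=\int k(x,y)\,d(P^+-P^-)(y)=c_1e^{-\kappa|x-x_H|^2}\sinh\{2\kappa\lambda(x)\},\qquad c_1>0 .$$
It vanishes exactly on $H$. Since $|\sinh x|\ge|x|$, (6) shows that $Y_t=f(G(V;\alpha_t))$ satisfies (5). By Lemma 5,
$$\liminf_{h\downarrow0}h^{-3}\int_h^{1-h}\mathbb E(\Delta_h^2Y_t)^2dt\ge c_0, \tag{7}$$
where $c_0>0$ does not depend on $G$.

The mean $\mathbb EY_t=\mathbb Ef(F^0(U_t))$ has a Lipschitz derivative in $t$. For Gaussian input, it is a Gaussian convolution of a bounded function. For uniform input, it is the average of the Lipschitz function $f\circ F^0$ over a box with affinely moving faces, and the derivatives of the box integral are integrals over those faces. Thus $(\mathbb E\Delta_h^2Y_t)^2=O(h^4)$, and (7) also holds with the variance in place of the second moment.

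The conditional expectations of $\widehat D_n(\alpha)$ given the seeds, computed under $P^-$ and under $P^+$, differ by a constant plus $\frac2n\sum_if(G(V_i;\alpha))$. Conditioning reduces variance, so
$$\frac4n\mathrm{Var}(\Delta_h^2Y_t)\le2\sum_{P\in\{P^+,P^-\}}\mathrm{Var}_P\{\Delta_h^2\widehat D_n(\alpha_t)\}.$$
Integrating in $t$ and using (7) gives the lower bound, uniformly in $n$.

For the network itself, the $U$-statistic kernel of $\widehat D_n(\alpha_t)$ is uniformly Lipschitz in $t$. It has a bounded number of kinks and a bounded second derivative between them. The integral of its squared second difference is therefore $O(h^3)$. The variance bound used in part 1 then gives the order $1/(nh)$. ∎
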